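\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{A/I Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{Inference on saturating gene regulatory networks\\ from two time points with an unknown lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a cell is measured twice with a long lag, indirect regulation looks direct. In Boolean or linear Gaussian models, different networks can even produce identical data. We prove that no information is lost in the molecule-count model of gene expression. We assume that all species are counted, that degradation and translation are unregulated first-order reactions, that regulated production has bounded rates and exponentially decaying burst sizes, and that the process is irreducible. Feedback loops, autoregulation and non-monotonic regulation are all allowed. Then the joint distribution of two measurements determines every reaction rate, up to the unit of time. The lag can be long, unknown, and different in different cells, provided that it is bounded and independent of the expression process. No genericity, faithfulness or reversibility is needed. The same conclusion holds for one destructive measurement per cell after graded knockdown pulses of known efficiency. We also construct consistent estimators, and show that one unperturbed time point is not enough.
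\end{abstract}

\smallskip
\noindent \textbf{Keywords.}

\noindent Inference; Gene regulatory network; Markov chain; Aliasing; Embedding problem.

\medskip
\noindent \textbf{Frequently used abbreviations:}

\noindent GRN: gene regulatory network.

\noindent DAG: directed acyclic graph.

\section{Introduction}
\label{intro}
The mRNAs and proteins in a cell are produced and degraded at random times, and the production rate of one gene depends on the products of others. These dependences form a gene regulatory network (GRN). They act continuously, whereas a living cell can be measured at most a few times, usually far apart.

Wang and Wang \cite{WW} sorted GRN data into 20 scenarios and asked what each scenario can determine. Only two entries of their table give the full network unconditionally: Scenarios 3a and 4a, in which the same cell is measured at several times. Their method for these scenarios tests conditional independence between neighboring time points. They warn that it can fail when the time step is too long, since a path $V_1\to V_2\to V_3$ then produces a false edge $V_1\to V_3$. In continuous time, an indirect path can transmit an effect within any positive lag. Thus the best entries of the table rest on an unanswered question: do two measurements at a given lag determine the network at all?

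For general Markov processes the answer is no. Different generators can have the same transition matrix at a given lag \cite{Speakman,Phillips,Yue}. This is called aliasing, and it can hide a feedback loop completely (Subsection \ref{alias}). The known ways to exclude it use a short lag, reversibility, a condition on the spectrum, or a special distribution of sampling times. None of these is natural for a GRN with feedback.

We answer the question for the Markov chain model of molecule counts with saturating regulation and unregulated first-order degradation and translation. When all species are counted and the chain is irreducible, \emph{every} such network is determined by two measurements at \emph{every} lag, up to the unit of time. The lag need not be known. It can follow any bounded distribution that is independent of the expression process, and this distribution is determined as well. To our knowledge, this is the first such result for a nonparametric class of non-reversible reaction networks.

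The proof uses degradation as a clock. If a cell starts with about $N$ molecules and ends with only a few, then its last molecules disappear within a time of order $1/N$. Hence a transition matrix for a long lag still contains information about short times. To extract it, we note that the difference of two generators that fit the data is triangular and commutes with the observed transition matrix. We show that its lowest nonzero band must be a polynomial in the counts. Saturation makes this polynomial constant, and stationarity makes it zero.

Sections \ref{biol} and \ref{cond} give the biological and mathematical setup. Section \ref{main} states the main results. Section \ref{existing} reviews earlier work, and Section \ref{novel} contains the proofs. Section \ref{imp} constructs estimators. Section \ref{scenarios} returns to the scenarios of \cite{WW}, and Section \ref{disc} discusses the limitations.

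\section{Biological setup}
\label{biol}
\subsection{Experimental data types}
Consider molecular species $V_1,\ldots,V_n$. A gene can be represented by one species, or by two (its mRNA and its protein). We study two types of single-cell data.

(1) \textbf{Paired data.} The counts in a cell are measured at time $0$ and again after a lag $\tau$. This requires a measurement that keeps the cell alive, such as imaging or cytoplasmic biopsy \cite{Liveseq}. We idealize the first measurement as having no effect on the cell. The lag is not recorded.

(2) \textbf{Pulse data.} A population at stationarity receives a knockdown pulse, which each molecule of $V_i$ survives independently with a known probability $p_i$. The pulse does not change the reaction rates. Each cell is measured once, after an unrecorded lag $\tau$ whose distribution does not depend on $p=(p_1,\ldots,p_n)$. The experiment is repeated for different $p$.

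\subsection{Biological assumptions}
(A) Every species of the network is counted, and the reaction rates do not change with time.

(B) Molecules are degraded, and mRNAs are translated, at constant rates per molecule. Regulation acts on the remaining production reactions.

(C) Regulation saturates. The frequency of regulated production events is bounded, and large bursts are exponentially rare.

(D) The lag is bounded, and it is not influenced by the state of the cell.

We do not assume that regulation is sparse, monotonic, additive, or of Hill type.

\section{Mathematical background and setup}
\label{cond}
\subsection{Markov chain model}
\label{model}
Let $\N=\{0,1,2,\ldots\}$, and let $e_i$ be the $i$th unit vector. We use multi-index notation: $|v|=\sum_iv_i$, $\theta^v=\prod_i\theta_i^{v_i}$, $v!=\prod_iv_i!$, and $v\le y$ if $v_i\le y_i$ for all $i$. Define $\nabla_iu(y)=u(y+e_i)-u(y)$. Measures are row vectors.

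The counts form a continuous-time Markov chain $X(t)$ on $\N^n$, as in the usual models of gene expression \cite{SS,WH}. Its generator $Q$ has three kinds of jumps:
\[
\begin{array}{lll}
\text{degradation:} & x\to x-e_i & \text{at rate }\gamma_ix_i,\\[2pt]
\text{translation:} & x\to x+e_i & \text{at rate }\sum_j\kappa_{ji}x_j,\\[2pt]
\text{regulated production:} & x\to x+v & \text{at rate }f_v(x),\quad v\in\N^n\setminus\{0\}.
\end{array}
\]
Let $P_t$ be the transition matrix at time $t$, and let $\mu$ be the distribution of the lag $\tau$. A \textbf{model} is a pair $(Q,\mu)$ that satisfies the following four assumptions.

(1) \textbf{First order (FO)}: $\gamma_i>0$, $\kappa_{ji}\ge0$, and the pairs $(j,i)$ with $\kappa_{ji}>0$ form a DAG. This is automatic when they lead from mRNAs to proteins. We allow $\kappa=0$.

(2) \textbf{Saturating regulation (SR)}: there are $M<\infty$ and $\rho\in(0,1)$ such that $0\le f_v(x)\le M\rho^{|v|}$ for all $x,v$.

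(3) \textbf{Irreducibility (IR)}: every state can be reached from every other state.

(4) \textbf{Bounded lag (BL)}: $\tau\geq0$ is independent of the process $X$, and the largest point $T$ of the support of $\mu$ satisfies $0<T<\infty$.

The functions $f_v$ are otherwise arbitrary. Both the frequency and the size of bursts can be regulated, and several genes can burst together. The GRN has an edge $V_j\to V_i$ if, for some $v\geq0$ with $v_i>0$, the rate $Q(x,x+v)$ depends on $x_j$. The case $j=i$ is autoregulation. Assumption FO restricts only translation, so the GRN can have any cycles.

Paired data give the \textbf{observed transition matrix}
\[
P=\int P_t\,\mu(\dd t),\qquad P(x,y)=\mathbb{P}[X(\tau)=y\mid X(0)=x],
\]
whenever $X(0)$ has full support, for example at stationarity.

\subsection{Families and basic properties}
\label{basic}
We construct $X$ as follows. Each molecule of $V_j$ independently disappears at rate $\gamma_j$ and creates molecules of $V_i$ at rate $\kappa_{ji}$. The \textbf{family} of a molecule consists of itself and its descendants. Bursts of size $v$ are proposed at the constant rate $R_v=M\rho^{|v|}$, and a proposal in state $x$ is accepted with probability $f_v(x)/R_v$. Set $R=\sum_vR_v<\infty$.

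Let $Y(t)$ count the families of the initial molecules. It is a branching process, independent of the proposals, with a transition matrix that we denote by $B_t$. We have $X\ge Y$, with equality until the first proposal. Therefore
\begin{equation}
\label{sandwich}
e^{-Rt}B_t(x,y)\le P_t(x,y)\le\sum_{z\le y}B_t(x,z).
\end{equation}

Let $J(t)$ be the number of jumps of $X$ up to time $t$. The number of molecules ever present in one family within time $2T$ is dominated by a Yule process, and so has a geometric tail. Thus the number $F$ of jumps in a family satisfies $\E e^{\epsilon F}\le a(\epsilon)$ for small $\epsilon$, where $a(\epsilon)\to1$ as $\epsilon\to0$. Accepting all proposals gives
\[
\E_xe^{\epsilon J(2T)}\le a(\epsilon)^{|x|}\exp\Big\{2T\sum_vR_v\big(e^\epsilon a(\epsilon)^{|v|}-1\big)\Big\}.
\]
In particular $X$ does not explode, and for every $\eta>0$ there is $\epsilon>0$ with
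\begin{equation}
\label{jumps}
\E_xe^{\epsilon J(2T)}\le e^{\eta(|x|+1)}\quad\text{for all }x.
\end{equation}

By FO, we can choose small $w_j>0$ with $\sum_i\kappa_{ji}(e^{w_i}-1)<\gamma_j(1-e^{-w_j})$ for all $j$. Then $W(x)=e^{w\cdot x}$ satisfies $QW\le C-W$ for a constant $C$. By the Foster--Lyapunov criterion \cite{MT}, $X$ has a unique stationary distribution $\pi$, and
\begin{equation}
\label{expmom}
\pi(x)>0\ \text{ for all }x,\qquad \sum_x\pi(x)e^{w\cdot x}<\infty.
\end{equation}
All entries of $P$ are positive and $\pi P=\pi$. Hence every finite signed measure that is invariant under $P$ is a multiple of $\pi$.

Each row of $Q$ is absolutely summable, and each column has finitely many nonzero entries. The Kolmogorov equations $P_t'=QP_t=P_tQ$ \cite{Norris} give, entry by entry,
\begin{equation}
\label{comm}
QP=PQ,\qquad \partial_t^rP_t=P_tQ^r.
\end{equation}

\section{Inferring GRN structure with different data types}
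\label{main}
Multiplying all rates by $c$ and dividing all lags by $c$ does not change $P$. This is the only ambiguity.

\begin{theorem}
\label{paired}
Let $(Q,\mu)$ and $(Q',\mu')$ be two models on $\N^n$ that satisfy FO, SR, IR and BL. If they have the same observed transition matrix, then there is $c>0$ such that $Q'=cQ$ and $\mu'$ is the distribution of $\tau/c$. In particular, the two models have the same GRN.
\end{theorem}

For a fixed lag $\Delta>0$, this says that $P_\Delta$ determines $Q$. There are no exceptional networks and no exceptional lags.

\begin{theorem}
\label{pulse}
Suppose that two models satisfying FO, SR, IR and BL give the same distribution of pulse data for every $p$ in a nonempty open subset of $(0,1)^n$. Then the conclusion of Theorem \ref{paired} holds.
\end{theorem}

The open set can consist of arbitrarily weak knockdowns. Table \ref{Tab} compares these results with the corresponding entries in \cite{WW}.

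\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
Scenario & Wang and Wang \cite{WW} & Under FO, SR, IR, BL\\
\hline
1, 3b: marginal, no intervention & MF+DAG: partial & No, in general\\
\hline
2: one time, intervention & PB or MF+DAG: full & Full, with graded pulses\\
\hline
3a, 4a: joint & Full, for a short time step & Full, at any lag\\
\hline
4b: marginal, intervention & LS, PB or MF+DAG: full & Full, with graded pulses\\
\hline
\end{tabular}
\caption{Single-cell expression data. The assumptions from \cite{WW} are PB (path blocking), MF (Markov and faithful), LS (linear system), and DAG (the whole GRN is acyclic). In the last column, ``full'' includes autoregulation and all rate functions, up to the unit of time.}
\label{Tab}
\end{table}

\section{Existing related mathematical results}
\label{existing}
\subsection{Aliasing}
\label{alias}
The following examples are versions of classical ones \cite{Speakman,Phillips}. Fix a lag $\Delta$, and let $\omega$ be a real number with $e^{\mathrm{i}\omega\Delta}=1$.

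(1) Two Boolean genes move along the cycle $00\to10\to11\to01\to00$ at rate $c+\omega/2$, and in the opposite direction at rate $c-\omega/2$, where $c>|\omega|/2$. For $\omega>0$, $V_1$ activates $V_2$ and $V_2$ inhibits $V_1$. For $\omega<0$ the signs are exchanged, and for $\omega=0$ the genes are independent. The generator has eigenvalues $0,-4c,-2c\pm\mathrm{i}\omega$, and its eigenvectors do not depend on $\omega$. So all these networks have the same $P_\Delta$.

(2) The same holds for the diffusion with drift $(-cx_1-\omega x_2,\ \omega x_1-cx_2)$ and isotropic noise.

(3) Let molecules of four species convert into each other along a cycle, with the rates in (1). Give all species the same degradation rate and the same constant production rate. Again $P_\Delta$ does not depend on $\omega$. Thus Theorem \ref{paired} does not extend to all reaction networks on $\N^n$.

\subsection{Conditions that exclude aliasing}
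For finite Markov chains, the generator is unique when the lag is short \cite{Cuthbert}, and it is unique among reversible generators \cite{Jia}. Baake and Sumner \cite{BS} survey this embedding problem, and note that countable state spaces require new methods. For linear networks, Yue et al.\ \cite{Yue} give a sampling condition in terms of the imaginary parts of the eigenvalues. Reversible diffusions can be recovered at a fixed lag \cite{HS,Nickl}. Random sampling times have been treated for Poisson-type sampling \cite{DG} and for scalar diffusions \cite{CT}. Enciso, Erban and Kim \cite{EEK} identify reaction networks from their transition rates, which are the unknowns here.

For subsampled discrete-time series, there are identifiability results under linearity and non-Gaussian noise \cite{Gong}. Liu et al.\ \cite{Liu} identify the graph nonparametrically, under faithfulness and completeness assumptions. Another line of work uses the stationary distribution alone, for linear models \cite{RH} or for diffusions with structured drift \cite{SD}. Two marginal distributions are used, under a linear approximation, in \cite{WENDY}.

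\subsection{The commutation equation}
The idea of using $QP=PQ$ for inference is due to Hansen and Scheinkman \cite{HS}. This equation is linear in $Q$, but in general it has many solutions. Our contribution is to prove uniqueness for GRNs, without reversibility and without information about the spectrum. Two auxiliary steps are classical, and we include their short proofs. They are the Liouville property of random walks \cite{CD}, and a leading-coefficient argument of the Dedekind--Mertens type.

\section{Novel related mathematical results}
\label{novel}
In Subsections \ref{crowded}--\ref{rigid} we fix one model. Following \cite{WW}, we end each inference method with an A/I Remark on activation and inhibition.

\subsection{Transitions from large counts to small counts}
\label{crowded}
Fix $\xi\in\{1,2,\ldots\}^n$. We start the process near $N\xi$, where $N$ is a large integer. Below, $C$ denotes constants that may depend on the model, $\xi$, the final state $y$ and a derivative order $r$, but not on $N$, $t$ or $v$.

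For $t>0$, let $q_j(t)=B_t(e_j,0)>0$ be the probability that the family of one molecule of $V_j$ is extinct. Define
\begin{equation}
\label{theta}
\phi(t)=-\sum_j\xi_j\log q_j(t),\qquad \theta_i(t)=\sum_j\xi_j\frac{B_t(e_j,e_i)}{q_j(t)}>0.
\end{equation}
These functions are smooth. The forward equation gives $q_j'(t)=\sum_i\gamma_iB_t(e_j,e_i)$, so
\[
\phi'(t)=-\sum_i\gamma_i\theta_i(t)<0.
\]
Write $\theta=\theta(T)$, and define
\[
Z_N=\int_{[T/2,T]}e^{-N\phi(t)}\mu(\dd t),\qquad \nu_N(\dd t)=Z_N^{-1}e^{-N\phi(t)}\mathbf{1}_{[T/2,T]}(t)\,\mu(\dd t).
\]
Since $\phi$ is strictly decreasing and $T$ is in the support of $\mu$, the probability measures $\nu_N$ converge weakly to the point mass at $T$.

\begin{lemma}
\label{real}
Fix $y\in\N^n$.

(1) For $t\in[T/4,2T]$ and $v\in\N^n$, we have $P_t(N\xi+v,y)\le CN^{|y|}e^{-N\phi(t)}$.

(2) There is $\delta>0$ such that $P_t(N\xi+v,y)\le Ce^{-\delta N}Z_N$ for $t\le T/2$ and $v\in\N^n$.

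(3) Define $\psi_N(y)$ by
\[
P(N\xi,y)=Z_NN^{|y|}\frac{\theta^y}{y!}\psi_N(y).
\]
Then every limit point of $\psi_N(y)$ as $N\to\infty$ lies in $[e^{-RT},1]$.
\end{lemma}

\begin{proof}
Mark $N\xi_j$ initial molecules of each species $V_j$. If $X(t)=y$, then at most $|y|$ marked families are alive at time $t$, and hence at any later time $s$. For $s\in[T/4,2T]$, there are $O(N^{|y|})$ ways to choose the living families, and the others are all extinct with probability at most $Ce^{-N\phi(s)}$. Taking $s=t$ proves (1). Taking $s=T/2$ proves (2), because $Z_N\ge\mu([3T/4,T])e^{-N\phi(3T/4)}$.

For (3), classify the ways to reach $Y(t)=y$ by the number of living families. Those with fewer than $|y|$ living families contribute $O(N^{|y|-1})e^{-N\phi(t)}$. In the remaining ones, each living family has exactly one molecule. They contribute $e^{-N\phi(t)}$ times the coefficient of $z^y$ in
\[
\prod_j\Big(1+\sum_i\frac{B_t(e_j,e_i)}{q_j(t)}z_i\Big)^{N\xi_j}.
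\]
Therefore, uniformly for $t\in[T/2,T]$,
\[
B_t(N\xi,y)=e^{-N\phi(t)}N^{|y|}\Big(\frac{\theta(t)^y}{y!}+O(1/N)\Big).
\]
Insert this into Eq.~\ref{sandwich}, where the terms $z\ne y$ of the upper bound have lower order in $N$. Integrate with respect to $\mu$, using (2) and the convergence of $\nu_N$.
\end{proof}

\subsection{Smoothness in the lag}
\label{smooth}
Each time derivative of $P_t(N\xi,y)$ produces a factor of order $N$. We show that after the leading exponential growth is removed, each derivative produces only a factor of order $\sqrt N$. This needs no regularity of the functions $f_v$.

\begin{lemma}
\label{deriv}
There are an infinite set $\mathcal{N}$ of integers and numbers $\Lambda_N$, with $\Lambda_N/N\to\sum_i\gamma_i\theta_i$, such that for all $y\in\N^n$, $r\in\N$ and $N\in\mathcal{N}$,
\begin{equation}
\label{derivbound}
\sum_{v\in\N^n}\rho^{|v|}\,\Big|\big[P(Q-\Lambda_NI)^r\big](N\xi+v,y)\Big|\le CN^{|y|+r/2}Z_N.
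\end{equation}
\end{lemma}

\begin{proof}
It is enough to consider large $N$.

\emph{Step 1: complex time.} Choose $\eta>0$ with $\rho e^\eta<1$, and take $\epsilon$ from Eq.~\ref{jumps}. Consider a sequence of jumps $x=z_0\to z_1\to\cdots\to z_k=y$. The probability that $X$ makes exactly these jumps in $[0,t]$ is
\begin{equation}
\label{path}
t^k\prod_{l=1}^kQ(z_{l-1},z_l)\int\exp\Big(t\sum_{l=0}^ku_lQ(z_l,z_l)\Big)\dd u_1\cdots\dd u_k,
\end{equation}
where the integral is over $u_0,\ldots,u_k\ge0$ with sum $1$. This is an entire function of $t$. At a complex point $\zeta$ with real part $t>0$, its modulus is at most $(|\zeta|/t)^k$ times its value at $t$. Sum over all sequences of jumps. By Eq.~\ref{jumps}, the sum converges uniformly on the region $T/4<t<2T$, $|\zeta|<e^{\epsilon/2}t$. It defines a holomorphic extension of $P_t(x,y)$, and
\[
|P_\zeta(x,y)|\le\E_x\big[(|\zeta|/t)^{J(t)};\,X(t)=y\big].
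\]
Suppose that $|\operatorname{Im}\zeta|\le N^{-1/2}$. Then $|\zeta|/t\le e^{C/N}<e^{\epsilon/2}$. For any $L>0$, splitting according to whether $J(t)\le LN$ gives
\[
|P_\zeta(N\xi+v,y)|\le e^{CL}P_t(N\xi+v,y)+e^{-\epsilon LN/2}e^{\eta(N|\xi|+|v|+1)}.
\]
Choose $L$ with $\epsilon L/2-\eta|\xi|\ge\phi(T/4)$. By Lemma \ref{real}(1),
\begin{equation}
\label{complex}
\sum_v\rho^{|v|}|P_\zeta(N\xi+v,y)|\le CN^{|y|}e^{-N\phi(\operatorname{Re}\zeta)}.
\end{equation}

\emph{Step 2: concentration of the lag.} The function
\[
\ell(s)=\log\int_{[T/2,T]}e^{-s\phi(t)}\mu(\dd t)
\]
is convex and has a bounded derivative. So the nonnegative numbers $\ell'((k+1)^2)-\ell'((k-1)^2)$ are summable over $k$, and they are at most $1/k$ for infinitely many $k$. Let $\mathcal{N}$ consist of the squares $N=k^2$ of these $k$.

Define $t_N\in[T/2,T]$ by $\phi(t_N)=\int\phi\,\dd\nu_N=-\ell'(N)$. Then $t_N\to T$. Since $N\pm k$ lies between $(k-1)^2$ and $(k+1)^2$, convexity gives
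\[
\log\int e^{\pm k(\phi-\phi(t_N))}\dd\nu_N=\ell(N\mp k)-\ell(N)\pm k\ell'(N)\le1.
\]
Hence
\begin{equation}
\label{conc}
\int e^{\sqrt N|\phi(t)-\phi(t_N)|}\,\nu_N(\dd t)\le2e.
\end{equation}
Set $\Lambda_N=-N\phi'(t_N)$. It has the stated asymptotics.

\emph{Step 3: Cauchy's formula.} Since $\phi'$ does not vanish, there is $c\in(0,1]$ such that $c|\phi'(t)-\phi'(t')|\le|\phi(t)-\phi(t')|$ for $t,t'\in[T/2,T]$. For $t\in[T/2,T]$ and real $|s|\le cN^{-1/2}$, Taylor's formula gives
\begin{align*}
-N\phi(t+s)-\Lambda_Ns&\le-N\phi(t)+Ns\big(\phi'(t_N)-\phi'(t)\big)+C\\
&\le-N\phi(t)+\sqrt N|\phi(t)-\phi(t_N)|+C.
\end{align*}
By Eq.~\ref{comm}, the $r$th derivative of $h\mapsto e^{-\Lambda_Nh}P_{t+h}$ at $h=0$ is $P_t(Q-\Lambda_NI)^r$. Apply Cauchy's formula on the circle $|h|=cN^{-1/2}$, and use Eq.~\ref{complex}. We obtain
\[
\sum_v\rho^{|v|}\Big|\big[P_t(Q-\Lambda_NI)^r\big](N\xi+v,y)\Big|\le CN^{|y|+r/2}e^{-N\phi(t)}e^{\sqrt N|\phi(t)-\phi(t_N)|}.
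\]
By Eq.~\ref{conc}, the integral of the right side over $[T/2,T]$ with respect to $\mu$ is at most $CN^{|y|+r/2}Z_N$.

It remains to consider $t<T/2$. Column $y$ of $(Q-\Lambda_NI)^r$ is supported on a finite set that does not depend on $N$, and its entries are $O(N^r)$. By Lemma \ref{real}(2), these lags contribute at most $CN^re^{-\delta N}Z_N$.
\end{proof}

\subsection{Triangular matrices that commute with the data}
\label{rigid}
\begin{proposition}
\label{rigidity}
Let $P$ be the observed transition matrix of a model that satisfies FO, SR, IR and BL. Let $K$ be a real matrix indexed by $\N^n$, with $K(x,y)=0$ unless $x\le y$. Assume that $|K(x,x+v)|\le M'\rho'^{|v|}$ for all $x,v\in\N^n$, where $M'<\infty$ and $\rho'<1$. If $KP=PK$, then $K$ is a multiple of the identity.
\end{proposition}

\begin{proof}
By increasing $\rho$ in SR, we can assume $\rho'\le\rho$. By subtracting a multiple of the identity, we can assume $K(0,0)=0$. The finite signed measure $\pi K$ satisfies $\pi KP=\pi PK=\pi K$, so it is a multiple of $\pi$. Its value at $0$ is $\pi(0)K(0,0)=0$. Thus
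\begin{equation}
\label{piK}
\pi K=0.
\end{equation}
Suppose that $K\ne0$. Let $m\ge0$ be the smallest value of $|v|$ for which $K(x,x+v)\ne0$ for some $x$.

\emph{Step 1: the action of $Q-\Lambda_NI$ on small states.} Fix $\xi$. By Lemma \ref{real}(3), there is a subsequence of $\mathcal{N}$ along which $\psi_N$ converges pointwise to a function $\psi$ with $e^{-RT}\le\psi\le1$. All limits below are along this subsequence.

Say that a sequence of signed measures $\sigma_N$ has \emph{order} $d$ and \emph{profile} $u$ if, for every fixed $y$,
\[
\sigma_N(y)=N^{|y|+d}\frac{\theta^y}{y!}\big(u(y)+o(1)\big).
\]
The profile is allowed to vanish. A jump into $y$ comes either from some $y+e_i$ or from a state below $y$. Hence
\[
[\sigma_N(Q-\Lambda_NI)](y)=\sum_i\gamma_i(y_i+1)\sigma_N(y+e_i)-\Lambda_N\sigma_N(y)+O(N^{|y|+d}).
\]
It follows that $\sigma_N(Q-\Lambda_NI)$ has order $d+1$ and profile $\mathcal{D}u$, where
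\[
\mathcal{D}=\sum_i\gamma_i\theta_i\nabla_i.
\]

\emph{Step 2: $\psi$ is constant.} The measures $\alpha_N=Z_N^{-1}P(N\xi,\cdot)$ have order $0$ and profile $\psi$. By Lemma \ref{deriv} with $r=1$, we have $[\alpha_N(Q-\Lambda_NI)](y)=O(N^{|y|+1/2})$. So Step 1 gives $\mathcal{D}\psi=0$.

The operator $\mathcal{D}$ generates a process $\Pi(s)$ whose coordinates are independent Poisson processes with positive rates $\gamma_i\theta_i$. Thus $\psi(y)=\E\psi(y+\Pi(s))$ for all $s$. The total variation distance between the distributions of $\Pi(s)$ and $\Pi(s)+e_i$ tends to zero as $s\to\infty$. Since $\psi$ is bounded, $\nabla_i\psi=0$ for every $i$. Therefore $\psi$ is a positive constant.

\emph{Step 3: an equation for the lowest band.} For $|v|=m$, define
\[
u_v(y)=\frac{y!}{(y-v)!}K(y-v,y)\quad\text{if }y\ge v,\qquad u_v(y)=0\quad\text{otherwise}.
\]
In the finite sum $[\alpha_NK](y)=\sum_{v\le y}\alpha_N(y-v)K(y-v,y)$, the terms with $|v|<m$ vanish, and those with $|v|>m$ have lower order. So $\alpha_NK$ has order $-m$ and profile $\psi\sum_{|v|=m}\theta^{-v}u_v$.

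Set $r=2m+1$. By Step 1, $\alpha_NK(Q-\Lambda_NI)^r$ has order $m+1$ and profile $\psi\mathcal{D}^r\sum_{|v|=m}\theta^{-v}u_v$. On the other hand, $PK=KP$ and Lemma \ref{deriv} give
\begin{align*}
[\alpha_NK(Q-\Lambda_NI)^r](y)&=Z_N^{-1}\sum_vK(N\xi,N\xi+v)\big[P(Q-\Lambda_NI)^r\big](N\xi+v,y)\\
&=O(N^{|y|+m+1/2}).
\end{align*}
So the profile vanishes. After multiplication by $(\theta_1\cdots\theta_n)^m$, this reads
\begin{equation}
\label{killing}
\Big(\sum_i\gamma_i\theta_i\nabla_i\Big)^rU=0,\qquad U=\sum_{|v|=m}\Big(\prod_i\theta_i^{m-v_i}\Big)u_v.
\end{equation}

\emph{Step 4: the lowest band is constant.} The functions $u_v$ do not depend on $\xi$. By Eq.~\ref{theta}, $\theta$ is a linear function of $\xi$. By FO, the matrix of this linear map is triangular for a suitable order of the species, and its diagonal is positive. For each $y$, the left side of Eq.~\ref{killing} is therefore a polynomial in $\xi$ that vanishes on $\{1,2,\ldots\}^n$. It vanishes identically, so Eq.~\ref{killing} is an identity of polynomials in $\theta$.

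Fix $i$. The degree of $U$ in $\theta_i$ is at most $m$. Comparing the coefficients of $\theta_i^{r+m}$ in Eq.~\ref{killing} shows that $\nabla_i^r$ annihilates the coefficient of $\theta_i^m$ in $U$. Hence $\nabla_i^rU$ has degree at most $m-1$ in $\theta_i$, and it satisfies the same equation. Repeating this argument gives $\nabla_i^{r(m+1)}U=0$. Different $v$ correspond to different monomials in $U$, so $\nabla_i^{r(m+1)}u_v=0$ for each $v$.

Thus, with the other coordinates fixed, $u_v$ is a polynomial in $y_i$. It vanishes at $y_i=0,\ldots,v_i-1$, so it is divisible by $y_i(y_i-1)\cdots(y_i-v_i+1)$. Consequently $K(x,x+v)$ is a polynomial in $x_i$. Since it is bounded, it does not depend on $x_i$. This holds for every $i$, and so $K(x,x+v)=K(0,v)$ for all $x$ and all $|v|=m$.

\emph{Step 5: the lowest band is zero.} Let $|v|=m$. By the minimality of $m$ and Eq.~\ref{piK},
\[
0=[\pi K](v)=\sum_{z\le v}\pi(z)K(z,v)=\pi(0)K(0,v).
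\]
So $K(x,x+v)=0$ for all $x$ and all $|v|=m$, which contradicts the definition of $m$.
\end{proof}

\subsection{Use paired data to infer GRN structure}
\label{pairedproof}
\begin{proof}[Proof of Theorem \ref{paired}]
We first recover the first-order rates and the lag distribution. Let $A=\kappa-\operatorname{diag}(\gamma_1,\ldots,\gamma_n)$. The family of one molecule of $V_j$ has mean $e_je^{tA}$ at time $t$. Start from $X(0)=Ne_j$. The expected number of molecules that descend from bursts is bounded uniformly in $N$. By the law of large numbers, $X(\tau)/N$ converges in distribution to $e_je^{\tau A}$. Thus $P$ determines the distribution of this random vector.

By FO, its $j$th coordinate is $e^{-\gamma_j\tau}$. Therefore $\gamma_j\tau$ and $\gamma_j'\tau'$ have the same distribution, and $\gamma_jT=\gamma_j'T'$ for every $j$. Change the time unit of the second model so that $T'=T$. Then $\gamma'=\gamma$ and $\mu'=\mu$.

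In the support of the distribution of $e_je^{\tau A}$, the unique point with the smallest $j$th coordinate is $e_je^{TA}$. Hence $e^{TA}=e^{TA'}$. Both $A$ and $A'$ have the real eigenvalues $-\gamma_i$. A matrix has at most one logarithm whose eigenvalues have imaginary parts in $(-3,3)$, by the uniqueness of the principal logarithm \cite[Theorem 1.31]{Higham}. So $A=A'$, and $\kappa'=\kappa$.

Now $K=Q'-Q$ has entries $K(x,x+v)=f_v'(x)-f_v(x)$ for $v\in\N^n\setminus\{0\}$, a bounded diagonal, and no other nonzero entries. By Eq.~\ref{comm}, both $Q$ and $Q'$ commute with $P$, and so does $K$. Proposition \ref{rigidity} shows that $K$ is a multiple of the identity. Its row sums vanish, so $K=0$.
\end{proof}

\begin{remark}
The mean synthesis rate $g_i(x)=\sum_{v\ge0}v_iQ(x,x+v)$ is determined up to a common positive factor. Hence the sign of $\nabla_jg_i(x)$ is determined at every state $x$. It is positive where $V_j$ activates $V_i$ and negative where $V_j$ inhibits $V_i$. This includes $j=i$, and regulators that change sign with their abundance.
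\end{remark}

\subsection{Use knockdown pulses to infer GRN structure}
\begin{proof}[Proof of Theorem \ref{pulse}]
We show that the data determine $P$. Write $\binom xz=\prod_i\binom{x_i}{z_i}$. After the pulse $p$, the probability of measuring $y$ is
\[
\Phi_y(p)=\sum_x\pi(x)\sum_{z\le x}\binom xzp^z(1-p)^{x-z}P(z,y).
\]
For complex $p$, the inner sum has modulus at most $\prod_i(|p_i|+|1-p_i|)^{x_i}$. By Eq.~\ref{expmom}, $\Phi_y$ is holomorphic on a convex neighborhood of $[0,1]^n$ in $\mathbb{C}^n$. So its values on a real open set determine it on $[0,1]^n$, together with its Taylor coefficients at $0$. In particular, $\pi(y)=\Phi_y(1,\ldots,1)$ is determined.

Let $h(z)=P(z,y)$. The inner sum equals $\prod_i(1+p_i\nabla_i)^{x_i}h(0)$. Thus the coefficient of $p^a$ in $\Phi_y$ is
\[
\Big[\sum_x\pi(x)\binom xa\Big]\nabla^ah(0),\qquad a\in\N^n.
\]
The bracket is known, finite and positive. Hence all $\nabla^ah(0)$ are determined, and so is $P(x,y)=\sum_{a\le x}\binom xa\nabla^ah(0)$. Now apply Theorem \ref{paired}.
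\end{proof}

\begin{remark}
The signs are obtained from $Q$, as in Subsection \ref{pairedproof}. Other paths from $V_j$ to $V_i$ do not have to be blocked.
\end{remark}

\section{Implementations of the novel method}
\label{imp}
The proofs above use very rare transitions. We now show that consistent estimation from paired data does not require us to evaluate these limits. Suppose that we observe $S$ independent pairs $(X(0),X(\tau))$, with $X(0)$ at stationarity.

\subsection{Linear equations for a dictionary of regulation functions}
Suppose that $\gamma$ and $\kappa$ are known, and that $f_v(x)=\sum_{a=1}^d\beta_af_v^{(a)}(x)$ with unknown $\beta\in\mathbb{R}^d$. The arrays $f^{(1)},\ldots,f^{(d)}$ are known, bounded and linearly independent, and they vanish for all but finitely many $v$. For example, they can be Hill functions for all candidate edges. Write $Q=Q_0+\sum_a\beta_aG_a$, where $Q_0$ contains the first-order reactions and $G_a$ has zero row sums. Then Eq.~\ref{comm} becomes
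\begin{equation}
\label{linear}
\sum_a\beta_a(G_aP-PG_a)=PQ_0-Q_0P.
\end{equation}
These equations involve neither the lag nor a matrix logarithm.

\begin{proposition}
For every model of this form and every sufficiently large $L$, the entries $(x,y)$ of Eq.~\ref{linear} with $|x|,|y|\le L$ determine $\beta$. If $P$ is replaced by the empirical transition frequencies, the least squares solution of these equations has error $O(S^{-1/2})$ in probability.
\end{proposition}

\begin{proof}
If $\sum_ab_aG_a$ commutes with $P$, then it is zero by Proposition \ref{rigidity}, since its row sums vanish. Hence $b=0$. So the $d$ matrices $G_aP-PG_a$ are linearly independent. The solution spaces of the truncated homogeneous systems decrease with $L$ and have intersection $\{0\}$. They are therefore zero for large $L$.

For such $L$, the least squares solution is a smooth function of finitely many entries of $P$, near their true values. Since $\pi>0$, each of these entries is estimated with error $O(S^{-1/2})$ in probability.
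\end{proof}

Thresholding the estimate at $S^{-1/4}$ recovers the support and the signs of $\beta$ with probability tending to one.

\subsection{Estimation without a dictionary}
Fix the time unit by $\gamma_1=1$. Let $\mathcal{M}$ be a family of models with common constants $M,\rho$ and a common bound on the lags. Assume that $\mathcal{M}$ is compact for pointwise convergence of $\gamma,\kappa,f$ and weak convergence of $\mu$. One example consists of all such models with $\kappa=0$, with $f_{e_i}\ge\delta$, and with $\gamma_i$ and $\tau$ in $[\delta,1/\delta]$, for a fixed $\delta\in(0,1)$. Let $\hat Q$ be the generator of a model in $\mathcal{M}$ whose distribution of pairs is closest to the empirical one in total variation.

\begin{proposition}
For all $x,y$ and $\epsilon>0$, we have $\sup_{\mathcal{M}}\mathbb{P}\big[|\hat Q(x,y)-Q(x,y)|>\epsilon\big]\to0$ as $S\to\infty$.
\end{proposition}

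\begin{proof}
By Eq.~\ref{path}, $P(x,y)$ is a sum of nonnegative continuous functions on $\mathcal{M}$, so it is lower semicontinuous. Each row of $P$ sums to $1$, and therefore each row is continuous in total variation.

The stationary mean equals $\E_\pi[\sum_vvf_v(X)](-A)^{-1}$, which is bounded on $\mathcal{M}$. So the stationary distributions are tight. Along a convergent sequence of models, any limit of them is invariant under the limiting $P$. Hence $\pi$ is continuous as well.

The map from a model to the distribution $\pi(x)P(x,y)$ is thus continuous in total variation. It is injective by Theorem \ref{paired}. By compactness, its inverse is uniformly continuous and its image is tight. Tightness implies that the empirical distribution converges in total variation, in probability, uniformly on $\mathcal{M}$. The fitted distribution is at most twice as far from the true one as the empirical distribution is, and the claim follows.
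\end{proof}

\section{Different scenarios of inferring GRN structure}
\label{scenarios}
\subsection{Scenarios 1 and 3b: marginal, non-interventional}
At stationarity these data give only $\pi$, which does not determine the GRN in our class. Take $n=2$, $\gamma_1=\gamma_2=1$, $\kappa=0$ and $f_{e_1}=f_{e_2}=1$, with no other production. The genes are independent, and $\pi$ is a product of Poisson distributions with mean $1$. Now change four values:
\[
f_{e_1}(0,0)=f_{e_2}(1,0)=3/2,\qquad f_{e_2}(0,0)=f_{e_1}(0,1)=1/2.
\]
Since $\pi(0,0)=\pi(1,0)=\pi(0,1)$, this adds a probability flow along $(0,0)\to(1,0)\to(1,1)$ and removes an equal flow along $(0,0)\to(0,1)\to(1,1)$. So $\pi$ is still stationary, but each gene now regulates the other. Without interventions, two time points per cell are therefore necessary in general, as well as sufficient.

\subsection{Scenarios 3a and 4a: joint}
Theorem \ref{paired} applies at any bounded lag. Stationarity is not needed. The initial distribution only has to have full support, and interventions may change it, provided that they leave the rates unchanged. The result also holds if molecules are detected independently with known positive probabilities. Such detection composes the joint generating function with an invertible affine map, so the true distribution of pairs is still determined.

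\subsection{Scenarios 2 and 4b: marginal, interventional}
By Theorem \ref{pulse}, graded pulses can replace the first measurement. A single destructive measurement per cell then determines the GRN, without the path blocking, acyclicity, faithfulness or linearity assumptions of \cite{WW}. The cost is that the pulse efficiencies must be known and must vary jointly over an open set.

\section{Discussion and conclusions}
\label{disc}
For networks with saturating regulation and first-order degradation and translation, a long sampling interval does not create any ambiguity about the GRN. The false edges described in \cite{WW} come from the conditional independence method, and the distribution of the data still determines the true edges. The aliasing of Boolean and linear Gaussian models does not carry over to the molecule-count model that they approximate.

The results have several limits. All species must be counted, so hidden genes and hidden promoter states are not covered, except when the latter are summarized as bursts. We do not treat regulated degradation, unbounded regulated production, or unbounded lags, and we do not know whether Theorem \ref{paired} extends to them. Cyclic conversion between species must be excluded, by Subsection \ref{alias}.

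Our estimation results are asymptotic, and we have not tested the estimators numerically. The number of cells needed must grow with the lag, since the two measurements become almost independent. We expect it to be especially large when counts are high and the lag is close to a period of the network, because the diffusion approximation can then be aliased. A quantitative version of Proposition \ref{rigidity} would be needed to determine this sample size.

\end{document}
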